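# The Price of Verifying Waste Constraints in Data-Driven Quick Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quick response can increase raw material waste, and a recent remedy constrains the ratio of expected waste to expected consumption within a distributionally robust model. We determine what it costs to verify this constraint from data. A firm has $N$ independent demand observations, knows only that demand lies in $[\ell,1]$, and must meet a target ratio $\tau$ with probability $1-\eta\ge 15/16$. For every $N$, we compute exactly the best worst-case probability of procuring a given fraction of the permissible quantity. One randomized rule attains it for all fractions.

Write $\nu=\sqrt{\log(1/\eta)/N}$. When $\ell\le1/8$ and $\tau$ is below a cost-dependent threshold, the minimax regret has order $\min\{1,\nu/(\ell\sqrt\tau)\}$. In the same range, the type-$r$ Wasserstein model with the best valid radius fixed in advance has regret of order $\min\{1,(\nu/\tau)^{1/r}/\ell\}$. Apart from the confidence factor, the type-2 model therefore needs the square of the optimal sample size.

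Finally, we find the sample size needed to meet the target while earning half of the gain from quick response, whenever that gain is at least a small amount $\gamma$. For $\ell=0$, it is infinite if $\tau$ lies strictly between two explicit cost ratios. It grows as $\gamma^{-4}$ at the lower ratio and as $\gamma^{-2}$ for every other target.

*Key words:* quick response, waste-to-consumption ratio, minimax regret, distributionally robust optimization

## 1. Introduction

A quick response system buys raw material before the selling season and postpones some production until demand is known. Postponement reduces unsold finished goods, but it also makes spare material more valuable. Long and Gui (2023) showed that total waste can rise as a result.

Papavassilopoulos et al. (2025) address this effect by bounding the waste-to-consumption (WTC) ratio. Their data-driven distributionally robust optimization (DRO) model imposes the bound throughout a type-2 Wasserstein ball, and they reduce it to a second-order cone program. Their experiments indicate that ten observations and a radius proportional to $N^{-1/2}$ can control the ratio. They also report a "win-win": constrained quick response can meet an environmental target and still earn more than a non-flexible system.

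Two questions remain open. The first concerns the cost of verification. The WTC ratio depends on the unknown demand distribution, so a firm that promises to meet a target must leave a margin for sampling error. It is not known how much profit this margin must consume, or whether the Wasserstein model gives up more than necessary.

The second question concerns the win-win itself. If the distribution is known, flexibility cannot hurt. With finite data, however, the cost of verification may exceed the entire gain from flexibility.

We answer both questions for independent observations from an arbitrary distribution on $[\ell,1]$. A policy is called *reliable* if it meets the target with probability at least $1-\eta$ under every such distribution, where $\eta\le1/16$. Our contributions are as follows.

- **Limits for all reliable policies.** Theorem 1 gives the exact minimax procurement guarantee at every sample size, allowing randomized policies. Theorem 2 locates the minimax profit regret within an explicit interval. For wide demand ranges and strict targets (Assumption 1), a small regret $\zeta$ requires a sample size of order $\log(1/\eta)/(\tau\ell^2\zeta^2)$, and this order suffices.

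- **Limits for Wasserstein models.** Under the same assumption, Theorem 3 shows that the type-$r$ model needs a sample size of order $\log(1/\eta)/(\tau^2(\ell\zeta)^{2r})$, even with the best valid sample-independent radius. Thus type 1 loses a factor $1/\tau$, and type 2 squares the requirement apart from the factor $\log(1/\eta)$.

- **A phase transition for the win-win.** Theorem 4 gives the order of the sample size needed to capture half of the value of flexibility, for every fixed target and small $\ell$. When $\ell=0$, no sample size suffices uniformly if the target lies strictly between the relative expediting premium and the ratio of the expedited margin to the material cost.

### 1.1. Literature Review

The profit benefits of quick response have been studied since Fisher and Raman (1996). Long and Gui (2023) analyze its waste under a known distribution. The closest work to ours is Papavassilopoulos et al. (2025), from which we take the model and the convex form of the WTC constraint. That paper gives no statistical lower bounds.

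For the data-driven newsvendor, Besbes and Mouchtaki (2023) obtain exact finite-sample guarantees by reducing to two-point distributions. Kumar and Mouchtaki (2026) give an exact analysis with censored data, and Chen and Ma (2024) survey the achievable rates. We also use a unit-by-unit profit decomposition and two-point distributions. Our feasible set must itself be learned, however, and this creates a dependence on $1/\ell$ that is absent from additive newsvendor regret.

Feasibility under expectation constraints can be secured by tightening the empirical constraint (Wang and Ahmed 2008), and Akhtar et al. (2020) obtain square-root rates for a conservative algorithm. Xue et al. (2022) calibrate the violation probability asymptotically under smoothness. Guigues et al. (2017) point out that constrained optimal values are unstable without a feasibility margin. For the WTC constraint, we quantify that instability with matching finite-sample bounds.

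Our optimal rule uses known statistical devices. It rounds bounded observations randomly to binary ones (Gupta and Hande 1992, Schlag 2008), applies randomized binomial confidence limits (Stevens 1950), and inverts a monotone family of tests, as in Bates et al. (2021). The additional step is to show that these tests are ordered across demand scales in the sense of Blackwell (1953), which yields exact minimax optimality. The contamination argument for $\ell=0$ follows the idea of Bahadur and Savage (1956).

Finite-sample guarantees for Wasserstein DRO appear in Mohajerin Esfahani and Kuhn (2018) and Gao (2023). For nonsmooth losses, Le and Malick (2024) give guarantees at a radius of order $N^{-1/(2r)}$. This is also the classical convergence rate for empirical measures of two-point laws (Fournier and Guillin 2015). We show that this order is necessary merely for the *chosen plan* to comply, and that it is paid in true profit. Byeon (2025) exhibits advantages of type 2 over type 1 when the feasible set is known. Nietert and Kuhn (2026) prove a different, dimension-dependent suboptimality of DRO in regression under distribution shift.

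### 1.2. Paper structure and Notations

Section 2 presents the model. Section 3 treats all reliable policies, Section 4 treats Wasserstein policies, and Section 5 studies the win-win. Section 6 concludes. All proofs are in the appendix.

**Notations:** We write $x^+=\max\{x,0\}$ and $1/0=\infty$. The demand law $\mathbb P$ has distribution function $F$ and quantiles $F^{-1}(s)=\min\{t:F(t)\ge s\}$. The empirical counterparts are $\hat{\mathbb P}$ and $\hat F$. The law $\mathbb B(d,a)$ puts mass $a$ at $d$ and mass $1-a$ at $1$. The symbol $\Pr_{\mathbb P}$ covers both the sample and any randomization. The relation $\asymp$ means equality up to positive factors whose dependence is stated in each theorem. Throughout,
$$0<\eta\le\tfrac1{16},\qquad L=\log(1/\eta),\qquad \nu=\sqrt{L/N}.$$

## 2. Production Planning under a Waste Target

We measure effective demand $D$ in units of its upper bound, so $D\in[\ell,1]$ with $0\le\ell<1$. A *plan* buys $x$ units of material at unit cost $c_m>0$ and produces $q$ units in advance at unit cost $c>0$, where $\ell\le q\le x\le1$. Later production costs $c+\delta$ per unit, with $\delta>0$. The price is $p>c+\delta+c_m$. Expected profit is
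$$V_{\mathbb P}(x,q)=\mathbb E_{\mathbb P}\big[(p-c-\delta)\min\{D,x\}+(c+\delta)\min\{D,q\}\big]-c_mx-cq .$$

Define
$$\underline\tau=\frac{\delta}{c},\qquad \overline\tau=\frac{p-c-\delta-c_m}{c_m}.$$
We assume $\underline\tau<\overline\tau$, since otherwise quick response never adds value.

Expected waste is $W_{\mathbb P}(x)=\mathbb E_{\mathbb P}(x-D)^+=\int_0^xF(t)\,dt$, and expected consumption is $x-W_{\mathbb P}(x)$. A plan *complies* with the target $\tau>0$ if waste is at most $\tau$ times consumption, that is, if
$$W_{\mathbb P}(x)\le\alpha x,\qquad \alpha=\frac{\tau}{1+\tau}. \tag{1}$$
This rearranges the constraint in Theorem 3 of Papavassilopoulos et al. (2025). Since $W_{\mathbb P}$ is convex and vanishes at $\ell$, the compliant quantities form an interval $[\ell,u(\mathbb P)]$. We call $u=u(\mathbb P)$ the *procurement cap*.

Let $V^\star(\mathbb P)$ be the largest profit of a compliant plan, and let $V^0(\mathbb P)$ be the largest profit of a compliant plan with $q=x$. The *value of flexibility* is $\Delta(\mathbb P)=V^\star(\mathbb P)-V^0(\mathbb P)$.

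Consider a unit that remains unsold with probability $s$. Depending on whether it is produced in advance or postponed, it earns
$$h_0(s)=p(1-s)-c-c_m\qquad\text{or}\qquad h_1(s)=(p-c-\delta)(1-s)-c_m .$$
Set $h=\max\{h_0,h_1,0\}$ and $g=h-h_0^+$. The relevant breakpoints are
$$s_1=\frac{\underline\tau}{1+\underline\tau}\ <\ s_2=1-\frac{c+c_m}{p}\ <\ s_3=\frac{\overline\tau}{1+\overline\tau}.$$
The function $h$ equals $h_0$ on $[0,s_1]$, equals $h_1$ on $[s_1,s_3]$, and vanishes on $[s_3,1]$. It is nonincreasing, $p$-Lipschitz and at most $p$. The function $g$ equals $(c+\delta)(s-s_1)^+$ on $[0,s_2]$ and equals $h$ on $[s_2,1]$.

**Proposition 1.** *For every law $\mathbb P$ on $[\ell,1]$, the following hold.*

*(a) We have $V^\star=\int_0^uh(F(t))\,dt$ and $\Delta=\int_0^ug(F(t))\,dt$.*

*(b) Every compliant plan satisfies $V^\star-V_{\mathbb P}(x,q)\ge\int_x^uh(F(t))\,dt$.*

*(c) Given any $\hat u\in[\ell,1]$, the plan*
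$$\hat x=\min\{\hat u,\hat F^{-1}(s_3)\},\qquad \hat q=\min\{\hat u,\hat F^{-1}(s_1)\} \tag{2}$$
*satisfies*
$$V^\star-V_{\mathbb P}(\hat x,\hat q)\le\int_0^uh(F(t))\mathbf 1\{\hat u<t\}\,dt+p\int_0^1|\hat F(t)-F(t)|\,dt .$$

Part (c) separates the cost of underestimating the cap from the ordinary cost of learning two newsvendor quantiles.

A *policy* maps independent observations $D_1,\dots,D_N\sim\mathbb P$, possibly using independent randomization, to a plan $(\hat x,\hat q)$. It is *reliable* if
$$\Pr\nolimits_{\mathbb P}\big(\hat x>u(\mathbb P)\big)\le\eta\qquad\text{for every law }\mathbb P\text{ on }[\ell,1].$$
Its *regret* is $\sup_{\mathbb P}\mathbb E\big[(V^\star(\mathbb P)-V_{\mathbb P}(\hat x,\hat q))^+\big]$. The positive part gives no credit for exceeding $V^\star$ by violating the target. We write $R_N$ for the infimum of the regret over reliable policies.

## 3. Minimax Limits for Reliable Policies

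Every quantity up to $x_0=(1+\tau)\ell$ complies under every law, because $W_{\mathbb P}(x_0)\le x_0-\ell=\alpha x_0$. We therefore assume $x_0<1$.

### 3.1. Exact Procurement Guarantee

For $x\in(x_0,1]$, define
$$G(x)=\frac{W_{\mathbb P}(x)}{x-\ell},\qquad \theta(x)=\frac{\alpha x}{x-\ell}\in(0,1).$$
The quantity $x$ complies exactly when $G(x)\le\theta(x)$.

Let $K_a$ be binomial with parameters $(N,a)$, and let $Z$ be independent and uniform on $[0,1]$. For $b\in(0,1)$, define $z(b)$ and $\beta(a,b)$ by
$$\Pr(K_b+Z\le z(b))=\eta,\qquad \beta(a,b)=\Pr(K_a+Z>z(b)).$$
For $a\le b$, the Neyman–Pearson lemma shows that $\beta(a,b)$ is the least type II error of a level-$\eta$ test of Bernoulli parameter $b$ against $a$, based on $N$ trials.

The *rounding rule* draws independent uniform variables $Z_0,\dots,Z_N$ on $[0,1]$ and computes
$$K(x)=\#\{i\ge1:Z_i(x-\ell)<x-D_i\},$$
$$\hat u=\sup\Big(\{x_0\}\cup\{x\in(x_0,1]:K(x)+Z_0\le z(\theta(x))\}\Big). \tag{3}$$

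**Theorem 1.** *Let $\phi(\lambda)=0$ for $\lambda\le x_0$ and $\phi(\lambda)=\beta(\theta(1),\theta(\lambda))$ for $x_0<\lambda\le1$. For every $N\ge1$ and every $\lambda\in(0,1]$,*
$$\min_{\text{reliable policies}}\ \sup_{\mathbb P}\ \Pr\nolimits_{\mathbb P}\big(\hat x<\lambda\,u(\mathbb P)\big)=\phi(\lambda).$$
*Procuring $\hat x=\hat u$ from (3) is reliable and attains the minimum for all $\lambda$ simultaneously. The law $\mathbb B(\ell,\theta(1))$ is least favorable for all $\lambda$.*

No ambiguity set, radius or calibration method can improve this guarantee. The sample size needed to certify, say, 90% of the permissible quantity with a prescribed probability follows from one binomial power calculation.

**Remark 1.** The result also covers a tolerance. Let $u'(\mathbb P)$ be the cap for a stricter target, with parameter $0<\alpha'<\alpha$, and keep reliability at level $\alpha$. For $\lambda>x_0$, the minimax probability that $\hat x<\lambda u'(\mathbb P)$ equals $\beta(\alpha'/(1-\ell),\theta(\lambda))$, and (3) attains it.

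### 3.2. Minimax Regret

We next convert the procurement guarantee into profit. To state rates uniformly in $\ell$ and $\tau$, we use the following condition.

**Assumption 1.** $\ell\le1/8$ and $\alpha\le s_3/2$.

Papavassilopoulos et al. (2025) use $(p,c,c_m)=(0.6,0.1,0.15)$. At $\delta=0.1$, the second inequality reads $\tau\le5/11$, which covers all of their experimental targets.

**Theorem 2.** *Let $\Gamma_N=\int_0^1\phi(\lambda)\,d\lambda$. For every $N\ge1$,*
$$h(\theta(1))\,\Gamma_N\ \le\ R_N\ \le\ h(\theta(1))\,\Gamma_N+2p\nu, \tag{4}$$
*and the policy (2)–(3) satisfies the upper bound. Under Assumption 1,*
$$R_N\asymp\Gamma_N\asymp\min\Big\{1,\frac{\nu}{\ell\sqrt\tau}\Big\},$$
*with factors depending only on $(p,c,c_m,\delta)$.*

Under Assumption 1, the two sides of (4) agree up to a factor $1+O(\nu+\ell\sqrt\tau)$. Without the WTC constraint, the regret is at most $p/(2\sqrt N)$. At a fixed confidence level, verification therefore raises the sample size bound by a factor of order $1/(\tau\ell^2)$.

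When $\ell=0$, we have $\Gamma_N=1-\eta$, so $R_N\to(1-\eta)h(\alpha)$. This limit is positive exactly when $\tau<\overline\tau$. It reflects the requirement of exact compliance, since the error probability in Remark 1 tends to zero for any fixed tolerance.

In small samples, the obstruction at $\ell=0$ applies to every demand law.

**Proposition 2.** *If $\ell=0$, every reliable policy satisfies $\Pr_{\mathbb P}(\hat x>0)\le\eta(1+\tau)^N$ for every $\mathbb P$.*

For example, take $N=10$, $\tau=0.2$ and $\eta=0.05$. A reliable policy must then buy nothing with probability above $0.69$, even if demand is uniform.

## 4. Wasserstein Models with a Waste Constraint

For $r\in[1,\infty)$, let $\mathcal P_\epsilon$ be the set of laws on $[\ell,1]$ whose type-$r$ Wasserstein distance $\mathbb W_r$ from $\hat{\mathbb P}$ is at most $\epsilon$. A *type-$r$ policy* returns an optimal solution of
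$$\max_{\ell\le q\le x\le1}\ \min_{\mathbb Q\in\mathcal P_\epsilon}V_{\mathbb Q}(x,q)\qquad\text{s.t.}\quad W_{\mathbb Q}(x)\le\alpha x\quad\forall\,\mathbb Q\in\mathcal P_\epsilon. \tag{5}$$
The radius may depend on $N$, $\eta$ and all model parameters, but not on the sample. For $r=2$, this is the model of Papavassilopoulos et al. (2025). Let $R_N^{(r)}$ be the infimum of the regret over reliable type-$r$ policies.

**Theorem 3.** *Under Assumption 1, for every $N\ge1$ and $r\in[1,\infty)$,*
$$R_N^{(r)}\asymp\min\Big\{1,\frac1\ell\Big(\frac\nu\tau\Big)^{1/r}\Big\},$$
*with factors depending only on $(p,c,c_m,\delta)$. The radius $\epsilon=\nu^{1/r}$ attains this order.*

For a sufficiently small regret $\zeta$, Theorems 2 and 3 give the following orders of sample size.

| Policy class | $N/\log(1/\eta)$ |
|---|---|
| All reliable policies | $\tau^{-1}(\ell\zeta)^{-2}$ |
| Type-1 Wasserstein | $\tau^{-2}(\ell\zeta)^{-2}$ |
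| Type-2 Wasserstein | $\tau^{-2}(\ell\zeta)^{-4}$ |

The loss arises because the ball does not distinguish between two uses of its transport budget. To cover sampling error, it must allow a mass of order $\nu$ to cross the support. The same budget can shift the lowest $\alpha$ fraction of demand by about $(\nu/\alpha)^{1/r}$, and the constraint amplifies that shift by $1/\ell$.

A smaller radius gives up reliability.

**Proposition 3.** *Suppose Assumption 1 holds, $\ell>0$ and $\epsilon=o(N^{-1/(2r)})$. Under the fixed law $\mathbb B(\ell,3s_3/4)$, every type-$r$ policy satisfies $\liminf_{N\to\infty}\Pr(\hat x>u)\ge1/2$.*

This applies to $r=2$ with $\epsilon=C/\sqrt N$, for any constant $C$. Since $\mathbb P\in\mathcal P_\epsilon$ implies compliance, the containment statement quoted as Lemma 1 in Papavassilopoulos et al. (2025) cannot hold as written for all bounded laws. Their conic reformulations are unaffected. Proposition 3 concerns the frequency of violations rather than their size, and it does not contradict experiments with smooth demand.

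## 5. Quick Response or Not: The Data Needed for a Win-Win

Under the law $\mathbb P$, say that a plan *captures the gain* if
$$V_{\mathbb P}(x,q)\ge V^0(\mathbb P)+\tfrac12\Delta(\mathbb P).$$
When $\Delta(\mathbb P)>0$, such a plan beats every compliant non-flexible plan, including one chosen with knowledge of $\mathbb P$.

Let $N^\star$ be the least $N$ for which some reliable policy captures the gain with probability at least $1-\eta$ under every law with $\Delta(\mathbb P)\ge\gamma$. Reliability is still required under all laws.

**Theorem 4.** *Fix $(p,c,c_m,\delta)$ and $\tau>0$. There is $\kappa>0$ such that, for all $\gamma\in(0,\kappa]$, $\ell\in[0,\kappa]$ and $\eta\in(0,1/16]$,*
$$N^\star\asymp\log(1/\eta)\times\begin{cases}\gamma^{-2}&\text{if }\tau<\underline\tau,\\ \gamma^{-2}+(\gamma+\ell)^{-4}&\text{if }\tau=\underline\tau,\\ \gamma^{-2}+\ell^{-2}&\text{if }\underline\tau<\tau<\overline\tau,\\ \gamma^{-2}&\text{if }\tau\ge\overline\tau.\end{cases}$$
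*The factors and $\kappa$ depend only on the fixed parameters. One deterministic policy, which does not use $\gamma$, attains all four orders. In particular, $N^\star=\infty$ if $\ell=0$ and $\underline\tau<\tau<\overline\tau$.*

The difficulty is not monotone in the target, and each regime has an operational explanation.

1. *Strict targets.* If $\tau<\delta/c$, a unit is worth postponing only when its probability of going unsold exceeds $\alpha$ by a fixed margin. Removing a few such units quickly creates slack in (1). Verification is therefore cheap whenever flexibility has value.

2. *The critical target.* At $\tau=\delta/c$, this margin disappears. When $\ell=0$, a gain of order $\gamma$ can come with a margin of order $\gamma$. The waste must then be estimated to accuracy $\gamma^2$.

3. *Intermediate targets.* Units that go unsold with probability exactly $\alpha$ are now worth postponing, but removing them creates no slack. For $\ell=0$, flexibility is worth $g(\alpha)>0$ under $\mathbb B(0,\alpha)$. Yet Theorem 1 forces every reliable policy to buy nothing with probability at least $1-\eta$, whatever the sample size.

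4. *Lenient targets.* If $\tau\ge\overline\tau$, the units whose compliance is in doubt earn almost nothing, so they can be dropped at little cost.

For $(p,c,c_m)=(0.6,0.1,0.15)$ and $\delta=0.02$, the intermediate range is $0.2<\tau<2.2$. It contains both targets, $0.24$ and $0.3$, used in the win-win experiments of Papavassilopoulos et al. (2025), which assume a known distribution. Lowering the expediting premium widens this range.

## 6. Conclusion

For bounded demand and independent observations, the best worst-case procurement guarantee under a WTC constraint is given exactly by a binomial test. For wide demand ranges and strict targets, Wasserstein models with a fixed radius fall short of the optimal regret by polynomial factors. When demand can approach zero, the position of the target relative to two cost ratios determines whether a win-win can be secured uniformly over demand laws.

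It remains open how these rates change under shape restrictions such as an increasing failure rate. Sample-dependent radii are also worth studying. They are subject to Theorems 1, 2 and 4, but not to Theorem 3.

## Appendix. Proofs and auxiliary results

We use the following published inequalities.

- Hoeffding and Chernoff bounds: for $t\ge0$, $\Pr(K_b/N\le b-t)\le\min\{e^{-2Nt^2},e^{-Nt^2/(2b)}\}$.
- Kaas and Buhrman (1980): $\Pr(K_a\le\lceil Na\rceil)\ge1/2$.
- Greenberg and Mohri (2014): $\Pr(K_a\ge Na)>1/4$ if $Na>1$.
- Massart (1990): $\Pr(\|\hat F-F\|_\infty>t)\le2e^{-2Nt^2}$. At $t=\nu$, the bound is $2\eta^2\le\eta$.

We also use $\mathbb E|\hat F(t)-F(t)|\le1/(2\sqrt N)\le\nu$, which follows from the binomial variance.

**Lemma 1.** *If an event $E$, determined by the sample and independent randomization, satisfies $\Pr_{\mathbb Q}(E)\le\eta$, then*
$$\Pr\nolimits_{\mathbb P}(E)\le\frac14+\frac{\chi^2(\mathbb P\|\mathbb Q)}{\nu^2}.$$

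*Proof.* Let $\mathrm{kl}$ denote binary relative entropy. Data processing gives
$$N\chi^2(\mathbb P\|\mathbb Q)\ge N\,\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathrm{kl}\big(\Pr\nolimits_{\mathbb P}(E),\Pr\nolimits_{\mathbb Q}(E)\big)\ge L\Pr\nolimits_{\mathbb P}(E)-\log2 .$$
Divide by $L$ and use $L\ge4\log2$. ∎

**Lemma 2.** *The functions $z$ and $\beta$ have the following properties.*

*(a) The function $z$ is nondecreasing. The function $\beta$ is nondecreasing in $a$ and nonincreasing in $b$, and $\beta(b,b)=1-\eta$.*

*(b) Let $0<a\le b<1$ and $0<a'\le b'<1$. If $\frac{b'}{a'}\le\frac ba$ and $\frac{1-b'}{1-a'}\ge\frac{1-b}{1-a}$, then $\beta(a,b)\le\beta(a',b')$.*

*(c) If $a\le b$, then $(b-a)\beta(a,b)\le\nu$.*

*Proof.* Part (a) follows from the stochastic ordering of binomial laws.

For (b), the case $a=b$ forces $a'=b'$ and is immediate. Otherwise let $T$ be the nondecreasing affine map with $T(a)=a'$ and $T(b)=b'$. The hypotheses give
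$$T(0)=\frac{a'b-ab'}{b-a}\ge0,\qquad 1-T(1)=\frac{(1-b')(1-a)-(1-a')(1-b)}{b-a}\ge0 .$$
Replace each binary observation $j$ by an independent Bernoulli variable with parameter $T(j)$. This changes the parameters $(a,b)$ into $(a',b')$. Applying the optimal test for $(a',b')$ then gives a level-$\eta$ test for $(a,b)$ with type II error $\beta(a',b')$.

For (c), put $t=\nu/\sqrt2$. Rejecting $b$ when the sample mean is at most $b-t$ has level $\eta$. Hence $\beta(a,b)\le\Pr(K_a/N-a>b-a-t)$. Markov's inequality now gives
$$(b-a)\beta(a,b)\le t+(b-a-t)^+\beta(a,b)\le t+\mathbb E(K_a/N-a)^+\le t+\frac1{4\sqrt N}\le\nu .\qquad∎$$

**Lemma 3.** *Let $d\ge\ell$, $(1+\tau)d<\lambda\le1$, $b=\alpha\lambda/(\lambda-d)$ and $0\le a\le b$. Every reliable policy satisfies*
$$\Pr\nolimits_{\mathbb B(d,a)}(\hat x\ge\lambda)\le1-\beta(a,b)\le\frac14+\frac{(b-a)^2}{\nu^2\,b(1-b)} .$$

*Proof.* The hypotheses give $0<b<1$. For $b'>b$, the quantity $\lambda$ violates (1) under $\mathbb B(d,b')$, so $\Pr_{\mathbb B(d,b')}(\hat x\ge\lambda)\le\eta$. This probability is a polynomial in $b'$, so the bound also holds at $b'=b$.

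The event $\{\hat x\ge\lambda\}$ is therefore a level-$\eta$ test of $b$ against $a$, which proves the first inequality. The second is Lemma 1 applied to the optimal test. ∎

**Proof of Proposition 1.** Since $\mathbb E\min\{D,x\}=\int_0^x(1-F(t))\,dt$,
$$V_{\mathbb P}(x,q)=\int_0^qh_0(F(t))\,dt+\int_q^xh_1(F(t))\,dt. \tag{6}$$
Fix $w\in[\ell,1]$. By (6), no plan with $x\le w$ earns more than $\int_0^wh(F(t))\,dt$. The plan $(F^{-1}(s_3),F^{-1}(s_1))$, with both entries truncated at $w$, attains this value. Among plans with $q=x\le w$, the quantity $\min\{w,F^{-1}(s_2)\}$ similarly attains the maximum $\int_0^wh_0(F(t))^+dt$. This proves (a) and (b).

For (c), consider a unit $t<\hat u$. Plan (2) selects a member of $\{h_0,h_1,0\}$ that is largest at $\hat F(t)$. The difference of any two members is $p$-Lipschitz, so this unit earns at least $h(F(t))-p|\hat F(t)-F(t)|$. Integrate over $[0,\hat u]$ and use $h\ge0$. ∎

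**Proof of Theorem 1.** Say that $x\in(x_0,1]$ *passes* if $K(x)+Z_0\le z(\theta(x))$. The count $K(x)$ is binomial with parameters $(N,G(x))$. It is nondecreasing in $x$, because its defining condition is $D_i-\ell<(1-Z_i)(x-\ell)$. The threshold $z(\theta(x))$ is nonincreasing. Hence if $x$ passes, so does every point of $(x_0,x]$.

*Reliability.* There is nothing to prove if $u=1$. Otherwise take $x\in(u,1]$. Then $x>x_0$ and $G(x)>\theta(x)$, so
$$\Pr(\hat u>x)\le1-\beta(G(x),\theta(x))\le\eta .$$
Letting $x\downarrow u$ gives $\Pr(\hat u>u)\le\eta$.

*Upper bound.* If $\lambda u\le x_0$, the event $\hat u<\lambda u$ is empty. For $x>x_0$, we have
$$\Pr(\hat u<x)\le\beta(G(x),\theta(x)). \tag{7}$$
The value $G(x)$ is the average of $F$ over $[\ell,x]$, so $G$ is nondecreasing and $G\le F$. If $\lambda u>x_0$, it follows that $G(\lambda u)\le G(u)\le\theta(u)$. Therefore
$$\Pr(\hat u<\lambda u)\le\beta(a,b),\qquad a=\theta(u),\quad b=\theta(\lambda u).$$
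As functions of $u$, these parameters satisfy
$$\frac ba=1+\frac{\ell(1-\lambda)}{\lambda u-\ell},\qquad \frac{1-b}{1-a}=1-\frac a{1-a}\Big(\frac ba-1\Big). \tag{8}$$
Both $b/a-1$ and $a/(1-a)$ are nonnegative and nonincreasing in $u$. Thus the first ratio is nonincreasing and the second is nondecreasing. Lemma 2(b), with $(a',b')$ equal to the pair at $u=1$, gives $\beta(a,b)\le\phi(\lambda)$.

*Lower bound.* The law $\mathbb B(\ell,\theta(1))$ has cap $1$. For $\lambda>x_0$, Lemma 3 with $d=\ell$ gives $\Pr(\hat x<\lambda)\ge\phi(\lambda)$ under this law. For $\lambda\le x_0$, the bound is trivial. ∎

For Remark 1, repeat the upper bound with $a=(\alpha'/\alpha)\theta(u')$ and $b=\theta(\lambda u')$. The first ratio in (8) is multiplied by $\alpha/\alpha'$, and both monotonicity statements remain valid. The lower bound is Lemma 3 under $\mathbb B(\ell,\alpha'/(1-\ell))$.

**Proof of Theorem 2.** Under $\mathbb B(\ell,\theta(1))$, Proposition 1(b) and Theorem 1 bound the expected loss below by
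$$h(\theta(1))\,\mathbb E(1-\hat x)=h(\theta(1))\int_0^1\Pr(\hat x<\lambda)\,d\lambda\ge h(\theta(1))\,\Gamma_N .$$

The policy (2)–(3) is reliable because $\hat x\le\hat u$. For $t\in(x_0,u]$, we have $G(t)\le\theta(t)$ and $\theta(t)\ge\theta(1)$, so
$$h(F(t))\le h(G(t))\le h(\theta(1))+p\big(\theta(t)-G(t)\big).$$
Multiply by $\Pr(\hat u<t)$. Apply Theorem 1 to the first term, and apply (7) and Lemma 2(c) to the second. This gives
$$h(F(t))\Pr(\hat u<t)\le h(\theta(1))\,\phi(t/u)+p\nu .$$
The left side vanishes for $t\le x_0$. Integrating over $[0,u]$ and using Proposition 1(c) proves (4).

Now impose Assumption 1. Then $\alpha\le\tau\le2\alpha$ and $x_0\le1/4$. Put $a=\theta(1)$ and $h_*=h(2s_3/3)>0$, so that $h_*\le h(a)\le p$.

*Lower bound on $\Gamma_N$.* Let $0\le t\le1/2$ and $b=\theta(1-t)$. Then $\alpha\le b\le4\alpha/3\le2/3$, so $b(1-b)\ge\alpha/3$. Also,
$$b-a=\frac{\alpha\ell t}{(1-t-\ell)(1-\ell)}\le4\alpha\ell t .$$
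Lemma 3 gives $\phi(1-t)\ge3/4-48\alpha\ell^2t^2/\nu^2$. This is at least $1/2$ when $t\le\nu/(14\ell\sqrt\alpha)$. Hence
$$\Gamma_N\ge\frac1{28}\min\Big\{1,\frac\nu{\ell\sqrt\alpha}\Big\}.$$

*Upper bound on $\Gamma_N$.* Let $\ell>0$ and $t_0=4\nu/(\ell\sqrt a)$. Fix $t\ge t_0$ with $1-t>x_0$, and set $b'=a(1+\ell t)\le2a$. By (8), $b'\le\theta(1-t)$.

By the Chernoff bound, rejecting $b'$ when the sample mean is at most $b'-2\nu\sqrt a$ has level $\eta$. This threshold is at least $a+a\ell t/2$. Chebyshev's inequality gives
$$\phi(1-t)\le\beta(a,b')\le\frac4{Na\ell^2t^2}\le\frac{t_0^2}{4t^2}.$$
Therefore $\Gamma_N\le5t_0/4\le5\nu/(\ell\sqrt\alpha)$, and (4) gives $R_N\le7p\nu/(\ell\sqrt\alpha)$.

Finally, $\Gamma_N\le1$. Every plan loses at most $p$, because expected profits lie in $[-c-c_m,\ p-c-c_m]$. These bounds give the stated order. ∎

**Proof of Proposition 2.** For $b\in(\alpha,1)$, let $\mathbb Q$ mix an atom at zero, with weight $b$, and $\mathbb P$, with weight $1-b$. Then $u(\mathbb Q)=0$, so
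$$\eta\ge\Pr\nolimits_{\mathbb Q}(\hat x>0)\ge(1-b)^N\Pr\nolimits_{\mathbb P}(\hat x>0).$$
Let $b\downarrow\alpha$ and use $1-\alpha=1/(1+\tau)$. ∎

The next lemma describes model (5) on two-point samples.

**Lemma 4.** *Suppose Assumption 1 holds and $\ell>0$. Put $b=3s_3/4$ and $\lambda=b\ell/(b-\alpha)$. Suppose $K$ observations equal $\ell$ and the others equal $1$, and let $b'=K/N+(2\epsilon)^r$. If $b'\le b$, every optimal solution of (5) has $x\ge\lambda$. If $b'<b$, every optimal solution has $x>\lambda$.*

*Proof.* We have $b(\lambda-\ell)=\alpha\lambda$ and $\ell<\lambda\le3\ell<1/2$. Mass moved from $1$ into $[\ell,1/2]$ travels a distance of at least $1/2$. Hence every $\mathbb Q\in\mathcal P_\epsilon$ satisfies $\mathbb Q(D\le1/2)\le b'$.

Take any $x'\in[\lambda,1/2]$ with $b'(x'-\ell)\le\alpha x'$. It complies under every $\mathbb Q\in\mathcal P_\epsilon$. By (6), raising any $x<x'$ to $x'$, with $q$ fixed, increases every $V_{\mathbb Q}$ by at least $h_1(b)(x'-x)>0$. Thus every optimal solution has $x\ge x'$.

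We may take $x'=\lambda$ if $b'\le b$, and some $x'>\lambda$ if $b'<b$. ∎

**Proof of Theorem 3.** Put $b=3s_3/4$ and $k=\sqrt{b(1-b)}/3$. If $\ell=0$ or $\nu>k\sqrt\alpha$, Theorem 2 bounds $R_N^{(r)}\ge R_N$ below by a positive constant, which suffices. For the lower bound, we may therefore assume $\ell>0$ and $\nu\le k\sqrt\alpha$.

*Step 1: reliability forces a large radius.* Let $a=b-k\nu>0$ and take $\lambda$ from Lemma 4. Under $\mathbb B(\ell,a)$, Lemma 3 gives
$$\Pr(\hat x\ge\lambda)\le\tfrac14+\tfrac19<\tfrac12 .$$
Since $1/N=\nu^2/L\le k\nu/2$, the median bound gives $K/N\le b-k\nu/2$ with probability at least $1/2$. If $(2\epsilon)^r\le k\nu/2$, Lemma 4 would contradict the display. Hence
$$\epsilon>\tfrac12(k\nu/2)^{1/r}\ge\tfrac k4\,\nu^{1/r}.$$

*Step 2: a large radius forces regret.* Let $a_0=\alpha/(1-2\ell)\in[\alpha,4\alpha/3]$. The law $\mathbb B(2\ell,a_0)$ has cap $1$. Since $Na_0\ge N\nu^2=L>1$, its empirical mass at $2\ell$ is at least $a_0$ with probability above $1/4$.

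On that event, move mass $a_0$ from $2\ell$ to $2\ell-\rho$, where $\rho=\min\{\ell,\epsilon a_0^{-1/r}\}$. The resulting law belongs to $\mathcal P_\epsilon$, so feasibility in (5) implies
$$a_0(\hat x-2\ell+\rho)\le\alpha\hat x .$$
Because $a_0-\alpha=2\ell a_0$, this says $\hat x\le1-\rho/(2\ell)$. By Proposition 1(b) and Step 1, the regret is at least
$$\frac{h_*\rho}{8\ell}\ge\frac{h_*}8\min\Big\{1,\frac k{8\ell}\Big(\frac\nu\alpha\Big)^{1/r}\Big\}.$$

*Step 3: upper bound.* Take $\epsilon=\nu^{1/r}$ and let $\omega=\int_0^1|\hat F-F|$. Distances on the support are at most $1$, so
$$\mathbb W_r(\mathbb P,\hat{\mathbb P})^r\le\mathbb W_1(\mathbb P,\hat{\mathbb P})=\omega .$$
Massart's inequality then gives $\mathbb P\in\mathcal P_\epsilon$ with probability at least $1-\eta$. The policy is therefore reliable. Its regret is at most $p$, so we may assume $\ell>0$.

Fix the sample, and put
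$$\xi=\epsilon+\omega^{1/r},\qquad \mu=1-\frac{\xi}{\ell\alpha^{1/r}},\qquad w=\max\{\ell,\mu u\}.$$
We claim that $w$ complies under every $\mathbb Q\in\mathcal P_\epsilon$. This is clear if $w=\ell$, so suppose $w=\mu u>\ell$.

Couple $D\sim\mathbb P$ and $D'\sim\mathbb Q$ so that $\mathbb E|D-D'|^r\le\xi^r$. Let $E=\{D'<w\}$ and $s=\Pr(E)$. If $s\le\alpha$, then $W_{\mathbb Q}(w)\le\alpha w$ immediately. If $s>\alpha$, Hölder's inequality and $D\ge\ell$ give
$$\mathbb E[(D-D')\mathbf 1_E]\le\xi s^{1-1/r}\le(1-\mu)\ell s\le(1-\mu)\,\mathbb E[D\mathbf 1_E].$$
Consequently,
$$W_{\mathbb Q}(w)=\mathbb E[(\mu u-D')\mathbf 1_E]\le\mu\,\mathbb E[(u-D)\mathbf 1_E]\le\mu W_{\mathbb P}(u)\le\alpha w,$$
which proves the claim.

The optimal plan for $\mathbb P$, truncated at $w$, is thus feasible in (5). It loses at most $p(u-w)\le p(1-\mu)$. Profit is $p$-Lipschitz in demand, so the objective of (5) differs from $V_{\mathbb P}$ by at most $p\xi$ at every plan. The solution of (5) therefore loses at most
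$$p(1-\mu)+2p\xi\le\frac{3p\xi}{\ell\alpha^{1/r}} .$$
Jensen's inequality gives $\mathbb E\xi\le2\nu^{1/r}$, which completes the proof. ∎

**Proof of Proposition 3.** With $b$ and $\lambda$ as in Lemma 4, the law $\mathbb B(\ell,b)$ has cap $\lambda$. Since $(2\epsilon)^r=o(N^{-1/2})$, the central limit theorem gives $\Pr(K/N+(2\epsilon)^r<b)\to1/2$. On this event, Lemma 4 gives $\hat x>\lambda$. ∎

**Proof of Theorem 4.** The four cases correspond to $\alpha<s_1$, $\alpha=s_1$, $s_1<\alpha<s_3$ and $\alpha\ge s_3$. Constants in this proof depend only on the costs and $\tau$. We abbreviate $\int h(F(t))\,dt$ to $\int h(F)$.

*Upper bounds.* Use plan (2) with
$$\hat u=\max\{x\in[\ell,1]:W_{\hat{\mathbb P}}(x)+\nu(x-\ell)\le\alpha x\}.$$
Work on the event $\|\hat F-F\|_\infty\le\nu$, which has probability at least $1-\eta$. On it, $|W_{\hat{\mathbb P}}(x)-W_{\mathbb P}(x)|\le\nu(x-\ell)$. Hence $\hat u\le u$, and the policy is reliable.

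Define the concave slack function $\sigma(t)=\alpha t-W_{\mathbb P}(t)$. It satisfies $\sigma(\ell)=\alpha\ell$ and $\sigma(u)\ge0$. For $t\in[\ell,1]$,
$$\sigma(t)\ge2\nu t\quad\Longrightarrow\quad\hat u\ge t. \tag{9}$$

Let $J=\int_{\hat u}^uh(F)$. In each case we take $N$ to be a sufficiently large multiple of the claimed order, so that $p\nu\le\gamma/4$. By Proposition 1(c), it then suffices to prove $J\le\Delta/4$.

Write $m(s)=\min\{F^{-1}(s),u\}$. We need three estimates.

First, suppose $s>\alpha$ and $\hat u\ge m(s)$. For $t\in(\hat u,u]$, (9) gives
$$2\nu>\sigma(t)\ge\int_t^u(F-\alpha)\ge(s-\alpha)(u-t).$$
Thus
$$s>\alpha,\quad\hat u\ge m(s)\quad\Longrightarrow\quad J\le\frac{2p\nu}{s-\alpha}. \tag{10}$$

Second, let $\sigma^*=\sigma(m(\alpha))$. This is the maximum of $\sigma$ on $[\ell,u]$, so $\sigma^*\ge\alpha\ell$. If $2\nu\le\sigma^*$, concavity and (9) give $u-\hat u\le(2\nu/\sigma^*)(u-m(\alpha))$. Since $h(F)$ is nonnegative and nonincreasing,
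$$2\nu\le\sigma^*\quad\Longrightarrow\quad J\le\frac{2\nu}{\sigma^*}\int_{m(\alpha)}^uh(F). \tag{11}$$

Third, since $g(s)\le p(s-s_1)^+$,
$$\alpha\le s_1\quad\Longrightarrow\quad\sigma(m(s_1))\ge\int_{m(s_1)}^u(F-s_1)\ge\frac\Delta p\ge2\nu. \tag{12}$$

We now treat the four cases.

1. Suppose $\alpha<s_1$. By (12) and (9), $\hat u\ge m(s_1)$. Then (10) gives $J=O(\nu)$, so $N\ge CL\gamma^{-2}$ suffices.

2. Suppose $\alpha=s_1=\delta/(c+\delta)$. Consider first the case $\Delta\le\delta\ell/2$. Below $m(s_2)$ we have $F-\alpha\le g(F)/(c+\delta)$, so
$$\sigma(m(s_2))\ge\alpha\ell-\frac\Delta{c+\delta}\ge\frac\Delta{c+\delta}\ge2\nu .$$
Then (9) and (10), with $s=s_2$, give $J=O(\nu)$. If instead $\Delta>\delta\ell/2$, then (11) and (12) give $J\le2p^2\nu/\Delta$. This is at most $\Delta/4$ when $\nu\le\max\{\gamma,\delta\ell/2\}^2/(8p^2)$. Hence $N\ge CL(\gamma^{-2}+(\gamma+\ell)^{-4})$ suffices in both situations.

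3. Suppose $s_1<\alpha<s_3$ and $\ell>0$. Let $k=g(\alpha)/h(\alpha)\in(0,1]$. The function $g$ is nondecreasing up to $s_2$ and equals $h$ afterwards, while $h$ is nonincreasing. Therefore $g(s)\ge kh(s)$ for $s\ge\alpha$, and $\int_{m(\alpha)}^uh(F)\le\Delta/k$. By (11), $J\le\Delta/4$ whenever $\nu\le k\alpha\ell/8$. Hence $N\ge CL(\gamma^{-2}+\ell^{-2})$ suffices.

4. Suppose $\alpha\ge s_3$. For $t\in(\hat u,u]$, (9) gives $F(t)\ge W_{\mathbb P}(t)/t>\alpha-2\nu$. Since $h(\alpha)=0$, we obtain $J\le2p\nu$. Hence $N\ge CL\gamma^{-2}$ suffices.

*The lower bound $L\gamma^{-2}$.* Take $\kappa\le1-\alpha$. For small $|v|$, let $\mathbb P_v$ put masses
$$s_1+v,\qquad s_3-s_1,\qquad 1-s_3-v$$
at the points $1-\alpha$, $1-\alpha/2$ and $1$, respectively. Since $W_{\mathbb P_v}(1)\le\alpha$, every plan complies. Proposition 1 gives $\Delta(\mathbb P_0)=0$ and, for small $v>0$,
$$\Delta(\mathbb P_{\pm v})\ge\tfrac\alpha2\min\{c+\delta,\ p-c-\delta\}\,v .$$
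Choose $v$ so that the right side equals $\gamma$, which is possible when $\kappa$ is small.

The non-flexible plan $x=q=1-\alpha/2$ is optimal under $\mathbb P_0$. Since $\mathbb P_0$ is the average of $\mathbb P_v$ and $\mathbb P_{-v}$, no plan strictly beats it under both laws. In particular, no plan captures the gain under both.

For a successful policy, the event that its plan captures the gain for $\mathbb P_v$ thus has probability at least $15/16$ under $\mathbb P_v$ and at most $\eta$ under $\mathbb P_{-v}$. Moreover,
$$\chi^2(\mathbb P_v\|\mathbb P_{-v})=\frac{4v^2}{s_1-v}+\frac{4v^2}{1-s_3+v}=O(\gamma^2).$$
Lemma 1 gives $\nu^2=O(\gamma^2)$, as required in all four cases.

*The lower bound $L(\gamma+\ell)^{-4}$ when $\alpha=s_1$.* Put $d=\ell+\gamma/\delta$ and $a=\alpha/(1-d)$. For small $\kappa$, we have $a\le s_2$. The law $\mathbb B(d,a)$ has cap $1$, and
$$\Delta=(1-d)(c+\delta)(a-\alpha)=\delta d\ge\gamma .$$
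By Proposition 1(b), capturing the gain requires $h(s_2)(1-\hat x)\le\delta d/2$. Equivalently, it requires $\hat x\ge\lambda$, where $\lambda=1-\delta d/(2h(s_2))$. For small $\kappa$, Lemma 3 applies with
$$b-a=\frac{\alpha d(1-\lambda)}{(\lambda-d)(1-d)}=O(d^2),$$
and $b(1-b)$ is bounded away from zero. A success probability of at least $15/16$ therefore forces $\nu^2=O(d^4)$.

*The lower bound $L\ell^{-2}$ when $s_1<\alpha<s_3$.* Put $a=\alpha/(1-\ell)$. The law $\mathbb B(\ell,a)$ has cap $1$. Since $g(\alpha)>0$, for small $\kappa$ we have
$$\gamma\le\Delta=(1-\ell)g(a)\le h(a).$$
By Proposition 1(b), capturing the gain requires $\hat x\ge1/2$. Apply Lemma 3 with $d=\ell$ and $\lambda=1/2$. Here $b=\alpha/(1-2\ell)$ and $b-a=O(\ell)$, so a success probability of at least $15/16$ forces $\nu^2=O(\ell^2)$. When $\ell=0$, no finite $N$ satisfies this condition.

Taking the larger of the applicable lower bounds in each case gives the stated orders. ∎
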